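\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}_J}
\newcommand{\hG}{\widehat{G}_J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Tail Index Estimation by Mexican Needlets]{High-Frequency Tail Index
Estimation by Mexican Needlets: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of weak consistency and asymptotic
Gaussianity for the mexican needlet Whittle estimator of Durastanti and Lan.
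Consistency on the whole unbounded parameter space is obtained from the two
highest resolution levels. The central limit theorem then follows by solving
the likelihood equations. The original statements need three corrections,
which we show to be necessary: a missing hypothesis, the form of the biased
limit, and a constant in the variance. The corrected statements are proved
with no smoothness assumption on the spectrum, and the central limit theorem
on a larger range of spectral indices.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the asymptotic theory of the
Whittle-type estimator that Durastanti and Lan \cite{DL} built on the mexican
needlets of Geller and Mayeli \cite{GM}. One realization of an isotropic
Gaussian field on $\mathbb{S}^2$ is observed at increasing resolution. Its
angular power spectrum behaves like $G_0l^{-\alpha_0}$, and the unknowns are
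the spectral index $\alpha_0$ and the scale $G_0$. The question arises in the
analysis of the Cosmic Microwave Background; see \cite{MP}. The main result of
\cite{DL} consists of a consistency theorem and of a theorem on the rate and
the limit law (Theorems 4.3 and 4.6; we use the numbering of the arXiv
version). We treat both. The narrow-band and plug-in procedures of \cite{DL}
are not considered.

Estimators of this kind were studied by Durastanti, Lan and Marinucci for
spherical harmonics \cite{DLM1} and for standard needlets \cite{DLM2}. These
works and \cite{DL} adapt the scheme of Robinson \cite{Rob}. In \cite{DL} it
calls for uniform laws of large numbers for the profiled scale and two of its
derivatives, a study of the limiting contrast in three regimes, the limit of
the second derivative of the contrast, a variance computation in which
diverging terms cancel, and fourth cumulant bounds on Wiener chaos. The
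closest results for time series are those of Moulines, Roueff and Taqqu
\cite{MRT} and Roueff and Taqqu \cite{RT}. Their wavelet Whittle contrast is
convex, and for convex contrasts there are general shortcuts \cite{HP}. The
mexican needlet contrast is not convex (Remark \ref{rem:convex}).

Our proof uses none of the five steps just listed. We write the contrast as a
sum of nonnegative terms, one for each resolution level. The sum is small at
the true parameter, by Jensen's inequality, and so it is small at a minimizer.
We then discard all its terms but the last two. These determine the parameter
globally, because consecutive needlet windows have a monotone ratio. Next, the
likelihood equations express the error as a linear combination of the relative
errors of the needlet energies, with weights converging to those of a linear
regression under a geometric law. This is a weighted sum of independent
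chi-square variables, and its variance is computed in one line. The tools are
classical: comparison with the contrast at the true parameter is the ``basic
inequality'' of $M$-estimation \cite{vdG}, the monotonicity is that of
families with monotone likelihood ratio \cite{Leh}, and the reduction of a
wavelet Whittle estimator to a weighted sum of energies is found in
\cite{MRT,RT}. The limits \eqref{eq:cov} and \eqref{eq:abel} below are
essentially in \cite{DL}, and we prove them again.

The theorems of \cite{DL} cannot be proved word for word, because as printed
they fail in three respects. Consistency and the rate are stated without the
hypothesis $C_l=G_0l^{-\alpha_0}(1+O(l^{-1}))$, which the proofs there use and
which is explicit in \cite{DLM2}. In the biased case the normalized error
converges to a shifted Gaussian law, not to a constant. Finally, the constant
$\widetilde\tau$ in the variance is incorrect. We prove the statements with
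these corrections, for the same estimator on the same parameter space. We need
no bounds on derivatives of the spectrum, and for needlets of order $p$ the
limit law is obtained for $\alpha_0<4p+1$ instead of $\alpha_0<4p$.

The paper is organized as follows. Section \ref{sec:fields} describes the
model and the needlet energies, and Section \ref{sec:contrast} the estimator.
Section \ref{sec:asy} contains the two theorems. Section \ref{sec:compare},
which is not needed for their proofs, justifies the three corrections. Two
deterministic lemmas are left to the Appendix.

\section{Spherical random fields and mexican needlets}\label{sec:fields}

Let $T=\sum_{l,m}a_{lm}Y_{lm}$ be a real, centred, isotropic Gaussian field on
$\mathbb{S}^2$, with angular power spectrum $C_l=\E|a_{lm}|^2$. We use only
the following standard fact (see \cite{MP}): there are independent standard
Gaussian variables $Z_{lm}$ such that
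\begin{equation}\label{eq:chi}
\widehat C_l:=\frac1{2l+1}\sum_{m=-l}^l|a_{lm}|^2
=\frac{C_l}{2l+1}\sum_{m=-l}^lZ_{lm}^2 .
\end{equation}
We consider three nested assumptions.

\begin{condition}\label{c1}
For some $\alpha_0>2$ and $c_0>0$, we have $C_l=l^{-\alpha_0}G(l)$ with
$c_0^{-1}\le G(l)\le c_0$ for all $l\ge1$.
\end{condition}

\begin{condition}\label{c2}
Condition \ref{c1} holds, and $G(l)=G_0(1+O(l^{-1}))$ for some $G_0>0$.
\end{condition}

\begin{condition}\label{c3}
Condition \ref{c1} holds, and $G(l)=G_0(1+\kappa l^{-1}+o(l^{-1}))$ for some
$G_0>0$ and $\kappa\in\mathbb{R}$.
\end{condition}

Our Condition \ref{c3} covers both Condition 3 and, with $\kappa=0$,
Condition 4 of \cite{DL}. When $G(l)$ has no limit, $G_0$ will stand for an
arbitrary positive constant.

Fix $B>1$ and $p>0$, and let $f_p(x)=x^{2p}e^{-x^2}$. Given cubature points
$\xi_{jk}$ and weights $\lambda_{jk}$, with $k\le N_j=c_BB^{2j}$, the mexican
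needlet coefficients of $T$ are
$\beta_{jk}=\sqrt{\lambda_{jk}}\sum_{l,m}f_p(l/B^j)a_{lm}Y_{lm}(\xi_{jk})$. In
\cite{DL} the energies
\[
\Lambda_j:=\sum_{l\ge1}f_p^2\Big(\frac l{B^j}\Big)(2l+1)\widehat C_l,
\qquad j\in\Z,
\]
are assumed to be available, and are identified with $\sum_k\beta_{jk}^2$ on
account of the near tightness of the frame. We keep this convention: the data
are the $\Lambda_j$. They are almost surely finite and positive.

For $\alpha\in\mathbb{R}$ and $j\in\Z$, put
\[
S_j(\alpha):=\sum_{l\ge1}f_p^2\Big(\frac l{B^j}\Big)(2l+1)l^{-\alpha},
\qquad
q_{j,\alpha}(l):=\frac{f_p^2(l/B^j)(2l+1)l^{-\alpha}}{S_j(\alpha)} .
\]
Then $S_j$ is smooth and $q_{j,\alpha}$ is a probability on the positive
integers. We write
\[
q_j:=q_{j,\alpha_0},\qquad g_l:=\frac{G(l)}{G_0},\qquad
X_l:=\frac{\widehat C_l}{G_0l^{-\alpha_0}},\qquad P:=4p+1-\alpha_0 .
\]
The $X_l$ are independent, and $X_l$ has the law of
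$g_l\chi^2_{2l+1}/(2l+1)$. The relative error of the $j$-th energy is the
average
\begin{equation}\label{eq:eps}
\eps_j:=\frac{\Lambda_j}{G_0S_j(\alpha_0)}-1=\sum_{l\ge1}q_j(l)(X_l-1).
\end{equation}
Throughout, $C$ denotes a nonrandom constant, independent of all running
indices, whose value may change.

\begin{lemma}\label{lem:moments}
Let $P>0$. Under Condition \ref{c2}, $\sup_{j\in\Z}B^{2j}\E\eps_j^2<\infty$
and, for $n\in\Z$,
\begin{equation}\label{eq:cov}
\lim_{j\to\infty}\Cov(B^j\eps_j,B^{j+n}\eps_{j+n})
=\frac{\sigma_0^2}{\cosh^P(n\log B)},\qquad
\sigma_0^2:=\frac{2^{2-P}\,\Gamma(P)}{\Gamma^2(\frac{P+1}2)} .
\end{equation}
Under Condition \ref{c3}, we also have
\begin{equation}\label{eq:mean}
\lim_{j\to\infty}B^j\,\E\eps_j
=\kappa\,\frac{\sqrt2\,\Gamma(\frac P2)}{\Gamma(\frac{P+1}2)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $j'=j+n$ and $t=2B^{-2j}+2B^{-2j'}=4B^{-j-j'}\cosh(n\log B)$. By
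\eqref{eq:chi} and \eqref{eq:abel},
\[
\frac{\Cov(\Lambda_j,\Lambda_{j'})}{G_0^2}
=\frac{2}{B^{4p(j+j')}}\sum_{l\ge1}\Big(2+\frac1l\Big)g_l^2\,l^{2P-1}e^{-tl^2}
\sim\frac{2\,\Gamma(P)\,t^{-P}}{B^{4p(j+j')}} .
\]
By \eqref{eq:S}, $S_j(\alpha_0)S_{j'}(\alpha_0)\sim
2^{-P-1}\Gamma^2(\frac{P+1}2)B^{(2-\alpha_0)(j+j')}$, and \eqref{eq:cov}
follows on dividing. Next,
\[
B^j\,\E\eps_j=\sum_{l\ge1}q_j(l)\,l(g_l-1)\,\frac{B^j}l .
\]
So \eqref{eq:M} with $z=1$ gives \eqref{eq:mean} under Condition \ref{c3}.
Under Condition \ref{c2} the factor $l(g_l-1)$ is bounded, and the same
formula shows that $B^j\E\eps_j$ is bounded for $j\ge0$. Together with
\eqref{eq:cov}, this bounds $B^{2j}\E\eps_j^2$ for $j\ge0$. For $j<0$ it is
enough to note that $\E\eps_j^2\le\sup_l\E(X_l-1)^2<\infty$.
\end{proof}

\section{The mexican needlet Whittle contrast}\label{sec:contrast}

Suppose that the levels $J_0\le j\le J$ are used, and let $K_j=S_j/N_j$. The
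estimator of \cite{DL} minimizes
\[
\Big(\sum_{j=J_0}^JN_j\Big)^{-1}\sum_{j=J_0}^J
\Big(\frac{\Lambda_j}{GK_j(\alpha)}+N_j\log\big(GK_j(\alpha)\big)\Big)
\]
over $(\alpha,G)\in\Theta:=[2,\infty)\times(0,\infty)$. Up to a term free of
$(\alpha,G)$, this is
\begin{equation}\label{eq:R}
R_J(\alpha,G):=\sum_{j=J_0}^Jw_j\,
\phi\Big(\frac{\Lambda_j}{GS_j(\alpha)}\Big),
\qquad \phi(x):=x-1-\log x\ge0,
\end{equation}
where $w_j:=B^{2j}/\sum_{i=J_0}^JB^{2i}$; we set $w_j=0$ for $j<J_0$. Let
$(\ha,\hG)$ be any measurable minimizer of $R_J$ on $\Theta$, with the
convention $(\ha,\hG)=(2,1)$ if there is none.

The dependence on $\alpha$ is described by
\[
U_j(\alpha):=-\frac{d}{d\alpha}\log S_j(\alpha)
=\sum_{l\ge1}q_{j,\alpha}(l)\log l\ \ge0,
\]
through the identity
\begin{equation}\label{eq:ratio}
\frac{\Lambda_j}{GS_j(\alpha)}
=\frac{G_0}G\,(1+\eps_j)\exp\int_{\alpha_0}^\alpha U_j(s)\,ds .
\end{equation}

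\begin{remark}
The highest level $J$ is called $J_L$ in \cite{DL}, where both $J_0=1$ and
$J_0=-J$ occur. We allow any integers $J_0=J_0(J)$ such that $J-J_0\to\infty$
as $J\to\infty$. For every $k\ge0$ we then have
\begin{equation}\label{eq:w}
w_{J-k}\le B^{-2k},\qquad w_{J-k}\longrightarrow\pi_k:=(1-B^{-2})B^{-2k},
\end{equation}
and $w_{J-k}\ge\pi_k$ if $k\le J-J_0$. The geometric law $(\pi_k)$ has mean
and variance
\[
\mu:=\frac1{B^2-1},\qquad v:=\frac{B^2}{(B^2-1)^2}.
\]
\end{remark}

\section{Asymptotic properties}\label{sec:asy}

In this section we establish first consistency and then the limit law. When
$P>-1$ we fix an interval
$V=[\alpha_0-\delta,\alpha_0+\delta]\subset(2,4p+2)$, with $\delta>0$. The
only probabilistic input for consistency is a bound on the single random
variable
\[
D_J:=R_J(\alpha_0,G_0)=\sum_{j=J_0}^Jw_j\,\phi(1+\eps_j).
\]

\begin{lemma}\label{lem:D}
Let $P>-1$. If Condition \ref{c1} holds and $G(l)\to G_0$, then $\E D_J\to0$.
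Under Condition \ref{c2}, $B^{\eta J}\E D_J\to0$ for $0<\eta<\min(1,P+1)$.
\end{lemma}

\begin{proof}
Take $\eta=0$ in the first case. The function $\phi$ is convex,
$\phi(x)\le x+x^{-1}-2$, and $\E(1/\chi_n^2)=1/(n-2)$ for $n\ge3$. Hence
\eqref{eq:eps} and Jensen's inequality give
\[
\E\phi(1+\eps_j)\le\sum_{l\ge1}q_j(l)\,e_l,\qquad
e_l:=g_l+\frac{2l+1}{(2l-1)g_l}-2 .
\]
In both cases $l^\eta e_l\to0$. By \eqref{eq:M} with $z=\eta$, the numbers
$y_j:=B^{\eta j}\E\phi(1+\eps_j)$ tend to zero as $j\to\infty$, and for $j<0$
they are at most $\sup_le_l$. So
$B^{\eta J}\E D_J\le\sum_{k\ge0}B^{(\eta-2)k}y_{J-k}\to0$ by dominated
convergence.
\end{proof}

\begin{theorem}\label{thm:cons}
Let $4p+2-\alpha_0>0$. If Condition \ref{c1} holds and $G(l)\to G_0$, then
$R_J$ attains its minimum with probability tending to one, and
\[
\ha\to_p\alpha_0\qquad\text{as }J\to\infty .
\]
Under Condition \ref{c2}, we also have $\hG\to_pG_0$.
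\end{theorem}

\begin{proof}
By Lemma \ref{lem:D}, $D_J\to_p0$. By Lemma \ref{lem:two} below, with
probability tending to one the nonempty set $\{R_J\le D_J\}$ is compact, so
the minimum is attained. Every minimizer lies in this set, and therefore
satisfies \eqref{eq:two}. This proves the first claim. Under Condition
\ref{c2}, Lemma \ref{lem:D} gives $J\sqrt{D_J}\to_p0$, which proves the
second.
\end{proof}

\begin{lemma}\label{lem:two}
Let $P>-1$. There are nonrandom $c,C,J_*>0$ such that, if $J\ge J_*$ and
$(\alpha,G)\in\Theta$ satisfies $R_J(\alpha,G)\le D_J\le c$, then
\begin{equation}\label{eq:two}
|\alpha-\alpha_0|\le C\sqrt{D_J},\qquad |\log(G/G_0)|\le CJ\sqrt{D_J}.
\end{equation}
\end{lemma}

\begin{proof}
Take $c<\pi_1/3$ and put $\Delta=(3D_J/\pi_1)^{1/2}<1$. All terms of
\eqref{eq:R} are nonnegative, $w_J\ge w_{J-1}\ge\pi_1$ for large $J$, and
$\phi(e^u)\ge\frac13\min(u^2,1)$ for all real $u$. Hence
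$|\log(\Lambda_j/(GS_j(\alpha)))|\le\Delta$ for $j=J-1,J$. The same holds at
$(\alpha_0,G_0)$, that is, $|\log(1+\eps_j)|\le\Delta$. By \eqref{eq:ratio},
\begin{equation}\label{eq:top}
\Big|\int_{\alpha_0}^\alpha U_j(s)\,ds-\log\frac G{G_0}\Big|\le2\Delta,
\qquad j=J-1,J .
\end{equation}
We subtract these two relations to eliminate $G$. By Lemma \ref{lem:U},
$U_J-U_{J-1}$ is nonnegative on the whole line, and is at least
$\frac12\log B$ on $V$ for large $J$. Therefore
\[
\frac{\log B}2\,\min(|\alpha-\alpha_0|,\delta)
\le\Big|\int_{\alpha_0}^\alpha(U_J-U_{J-1})(s)\,ds\Big|\le4\Delta .
\]
For $c$ small enough this forces $\alpha\in V$ and
$|\alpha-\alpha_0|\le8\Delta/\log B$. Lemma \ref{lem:U} also gives
$0\le U_J\le CJ$ on $V$, so the bound on $G$ follows from \eqref{eq:top}.
\end{proof}

\begin{remark}\label{rem:convex}
Since $S_j(\alpha)\to3f_p^2(B^{-j})$ as $\alpha\to\infty$, the profile
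$\min_GR_J(\alpha,G)$ has a finite limit at infinity. If it were convex it
would be nonincreasing, which Lemma \ref{lem:two} excludes when $J\ge J_*$ and
$D_J\le c$.
\end{remark}

We now turn to the rate of convergence and the limit law.

\begin{theorem}\label{thm:clt}
Let $P=4p+1-\alpha_0>0$. Under Condition \ref{c2},
\[
B^J(\ha-\alpha_0)=O_p(1)\qquad\text{as }J\to\infty .
\]
Under Condition \ref{c3},
\[
B^J(\ha-\alpha_0)\to_dN(\kappa b_0,\varsigma_0^2),
\]
where, with $\sigma_0^2$ as in \eqref{eq:cov},
\begin{gather*}
b_0:=\frac{\sqrt2\,\Gamma(\frac P2)}{\Gamma(\frac{P+1}2)}\,
\frac{(B-1)(B+1)^2}{B^2\log B},\\
\varsigma_0^2:=\sigma_0^2\,(1+\tau)\,\frac{(B^2-1)^3}{B^4\log^2B},\qquad
\tau:=2\sum_{n\ge1}\frac{B^{-n}}{\cosh^P(n\log B)} .
\end{gather*}
In particular, the limit is centred if $G(l)=G_0(1+o(l^{-1}))$.
\end{theorem}

\begin{proof}
Define the weights $\gamma_k$, whose generating function is obtained by
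summing a geometric series and its derivative:
\begin{equation}\label{eq:gamma}
\gamma_k:=\frac{\pi_k(k-\mu)}{v\log B},\qquad
\sum_{k\ge0}\gamma_kz^k=\frac{z-1}{\log B}\Big(\frac{B^2-1}{B^2-z}\Big)^2
\quad(|z|<B^2).
\end{equation}
By Theorem \ref{thm:cons} and Lemma \ref{lem:moments}, Lemma \ref{lem:lin}
below applies with $r_J=B^{-J}$. It gives
\[
B^J(\ha-\alpha_0)=L_J+o_p(1),\qquad
L_J:=\sum_{k\ge0}a_k\,B^{J-k}\eps_{J-k},\qquad a_k:=B^k\gamma_k .
\]
As $\sum_k|a_k|<\infty$, Lemma \ref{lem:moments} shows that $L_J$ is bounded
in $L^2$. This proves the first claim. The second follows from Lemma
\ref{lem:L}.
\end{proof}

\begin{lemma}\label{lem:lin}
Assume Condition \ref{c1} with $P>-1$. Suppose that $\ha\to_p\alpha_0$, and
that for some positive numbers $r_J$ we have $\E|\eps_{J-k}|\le Cr_JB^k$ for
all $J\ge1$, $k\ge0$. Then
\[
\ha-\alpha_0=\sum_{k\ge0}\gamma_k\,\eps_{J-k}+o_p(r_J).
\]
\end{lemma}

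\begin{proof}
Choose nonrandom intervals
$V_J=[\alpha_0-\delta_J,\alpha_0+\delta_J]\subset V$ with $\delta_J\to0$ and
$\mathbb{P}(\ha\in V_J)\to1$. On the event $\{\ha\in V_J\}$ the estimator is
an interior minimizer. With $x_j=\Lambda_j/(\hG S_j(\ha))$, the two likelihood
equations are
\[
\sum_jw_j(x_j-1)=0,\qquad\sum_jw_jU_j(\ha)(x_j-1)=0,
\]
where sums run over $J_0\le j\le J$. Put
\[
d_j:=U_j-\sum_iw_iU_i,\qquad
\rho_j(\alpha):=\exp\int_{\alpha_0}^\alpha d_j(s)\,ds .
\]
Since $\sum_jw_jd_j=0$, the equations give $\sum_jw_jd_j(\ha)x_j=0$. By
\eqref{eq:ratio}, $x_j$ equals $(1+\eps_j)\rho_j(\ha)$ times a positive factor
free of $j$. Hence, at $\alpha=\ha$,
\begin{equation}\label{eq:exact}
-\sum_jw_jd_j\rho_j\,\eps_j=\sum_jw_jd_j(\rho_j-1)
=(\alpha-\alpha_0)H_J(\alpha),
\end{equation}
where, because $\rho_j'=d_j\rho_j$,
\[
H_J(\alpha):=\sum_jw_jd_j(\alpha)
\int_0^1(d_j\rho_j)\big(\alpha_0+s(\alpha-\alpha_0)\big)\,ds .
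\]

It remains to pass to the limit in the nonrandom functions $d_j$, $\rho_j$,
$H_J$. All the following limits and bounds are uniform on $V_J$. By Lemma
\ref{lem:U}, $0\le U_J-U_{J-k}\le Ck$, and $U_J-U_{J-k}\to k\log B$ for fixed
$k$. So \eqref{eq:w} and dominated convergence give
\[
d_{J-k}\to(\mu-k)\log B,\qquad|d_{J-k}|\le C(1+k).
\]
Since $\delta_J\to0$, it follows that $\rho_{J-k}\to1$, and that for large $J$
we have $\rho_{J-k}\le B^{(1+k)/2}$ for all $k\ge0$. By dominated convergence
again, $H_J\to v\log^2B>0$. Consequently, for large $J$,
\[
\gamma_{J,k}:=-\frac{w_{J-k}\,d_{J-k}\,\rho_{J-k}}{H_J}
\quad\text{satisfies}\quad
\gamma_{J,k}\to\gamma_k,\quad|\gamma_{J,k}|\le C(1+k)B^{-3k/2},
\]
and \eqref{eq:exact} reads
$\ha-\alpha_0=\sum_{k\ge0}\gamma_{J,k}(\ha)\,\eps_{J-k}$. Finally,
\[
\E\sum_{k\ge0}\sup_{V_J}|\gamma_{J,k}-\gamma_k|\,|\eps_{J-k}|
\le Cr_J\sum_{k\ge0}B^k\sup_{V_J}|\gamma_{J,k}-\gamma_k|=o(r_J),
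\]
and Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:L}
Under Condition \ref{c3} with $P>0$, we have
$L_J\to_dN(\kappa b_0,\varsigma_0^2)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:moments} and $\sum_k|a_k|<\infty$ allow us to take limits term
by term in the mean and in the variance. From \eqref{eq:mean} and
\eqref{eq:gamma} with $z=B$ we get $\E L_J\to\kappa b_0$. For $n\ge0$,
\[
\sum_{k\ge0}a_ka_{k+n}
=\frac{(1-B^{-2})B^{-n}}{v^2\log^2B}\sum_{k\ge0}\pi_k(k-\mu)(k-\mu+n)
=B^{-n}\,\frac{(B^2-1)^3}{B^4\log^2B},
\]
since the middle sum equals $v$ for every $n$. With \eqref{eq:cov}, this gives
$\Var L_J\to\varsigma_0^2$.

By \eqref{eq:chi} and \eqref{eq:eps},
$L_J-\E L_J=\sum_{l,m}b_J(l)(Z_{lm}^2-1)$, where
\[
b_J(l):=\sum_{k\ge0}a_k\theta_{J-k}(l),\qquad
\theta_j(l):=\frac{B^jq_j(l)g_l}{2l+1};
\]
the rearrangement is justified by absolute convergence in $L^1$. For $j<0$ we
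have $\theta_j(l)\le C$. For $j\ge0$ and $x=l/B^j\ge B^{-j}$, \eqref{eq:S}
gives
\[
\theta_j(l)\le CB^{-j}x^{P-1}e^{-2x^2}\le CB^{-j\min(1,P)} .
\]
Hence $\sup_l|b_J(l)|\to0$. For a standard Gaussian $Z$,
$\log\E e^{is(Z^2-1)}=-s^2+O(|s|^3)$ as $s\to0$. So for each real $t$
\[
\E e^{it(L_J-\E L_J)}=\exp\Big(-\frac{t^2}2\,(1+o(1))\Var L_J\Big)
\longrightarrow e^{-t^2\varsigma_0^2/2}.\qedhere
\]
\end{proof}

\section{Comparison with the original statements}\label{sec:compare}

In this section we explain the three points at which Theorems \ref{thm:cons}
and \ref{thm:clt} depart from Theorems 4.3 and 4.6 of \cite{DL}.

The first is the hypothesis. In \cite{DL}, consistency and the rate $B^{-J}$
are stated under our Condition \ref{c1} together with
\begin{equation}\label{eq:symbol}
|G^{(r)}(u)|\le c_ru^{-r},\qquad u>0,\ r\ge1 .
\end{equation}
These assumptions do not define $G_0$, and the proof of \cite[Lemma 4.1]{DL}
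in fact uses our Condition \ref{c2}. The next result shows that they are not
sufficient. It also shows that adding $G(l)\to G_0$ restores neither the rate
nor the consistency of $\hG$.

\begin{proposition}
Let $P>0$, $\omega=\pi/\log B$, $\nu\in\{0,\frac12\}$ and
$A(u)=(\log(e+u))^{-\nu}$. For a suitable $\vartheta\in\mathbb{R}$, the
function
\[
G(u)=1+\tfrac12A(u)\cos(\omega\log u+\vartheta)
\]
satisfies Condition \ref{c1} and \eqref{eq:symbol}, and the following holds.
If $\nu=0$, then $\ha$ is not consistent. If $\nu=\frac12$, then $G(l)\to1$,
but $\sqrt J\,|\ha-\alpha_0|$ converges in probability to a positive constant
and $|\log\hG|\to_p\infty$.
\end{proposition}

\begin{proof}
Clearly $\frac12\le G\le\frac32$, and \eqref{eq:symbol} follows from Leibniz's
rule. Set $G_0=1$, and let $I$ be as in Lemma \ref{lem:abel}. Since $\Gamma$
has no zeros, we can choose $\vartheta$ so that
$b:=e^{i\vartheta}I(\alpha_0-i\omega)/(2I(\alpha_0))$ is positive. We have
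\[
\Big|\frac{A(l)}{A(B^j)}-1\Big|\le\frac{|\log(B^j/l)|}{\log(e+l)}
\le\frac{(B^j/l)^{1/2}+(B^j/l)^{-1/2}}{\log(e+l)},
\]
and the $q_j$-average of the right-hand side tends to zero by \eqref{eq:M}.
Using $B^{ij\omega}=(-1)^j$ and \eqref{eq:M} with $z=-i\omega$, we obtain
\[
\E\eps_j=\tfrac12\re\sum_{l\ge1}q_j(l)A(l)e^{i\vartheta}l^{i\omega}
=A(B^j)\big((-1)^jb+o(1)\big).
\]
Moreover $\Var\eps_j$ is at most $9/4$ times its value for $G\equiv1$, so it
is $O(B^{-2j})$. Thus $(-1)^j\eps_j/A(B^j)$ tends to $b$ in $L^1$, and it is
bounded in $L^1$ over $j\in\Z$. The ratio $A(B^{J-k})/A(B^J)$ tends to $1$ and
is at most $1+k\log B\le B^k$. Hence, if $\ha\to_p\alpha_0$, Lemma
\ref{lem:lin} applies with $r_J=A(B^J)$, and by \eqref{eq:gamma}
\[
\frac{(-1)^J(\ha-\alpha_0)}{A(B^J)}\to_pb\sum_{k\ge0}(-1)^k\gamma_k\ne0 .
\]
For $\nu=0$ this contradicts consistency. For $\nu=\frac12$ consistency holds
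by Theorem \ref{thm:cons}, and the display gives the stated rate. In this case
\eqref{eq:top} yields $\log\hG=\int_{\alpha_0}^{\ha}U_J(s)\,ds+o_p(1)$, while
$U_J/J\to\log B$ uniformly on $V$ by Lemma \ref{lem:U}. So
$|\log\hG|\to_p\infty$.
\end{proof}

The second point is the biased case. When
$G(l)=G_0(1+\kappa l^{-1}+O(l^{-2}))$, it is stated in \cite{DL} that
$B^J(\ha-\alpha_0)$ converges in probability to a negative multiple of
$\kappa$. For $G\equiv G_0$ this is already incompatible with a nondegenerate
Gaussian limit. By Theorem \ref{thm:clt}, bias and fluctuations have the same
order, and the bias has the sign of $\kappa$.

The third point is the variance. The formula in \cite{DL} is our
$\varsigma_0^2$ with $\tau$ replaced by
\[
\widetilde\tau=B^{-2}\big((B^2+1)(\widetilde\tau_0+\widetilde\tau_2
+\widetilde\tau_0\widetilde\tau_2)+2\widetilde\tau_1-\widetilde\tau_1^2\big),
\]
where the $\widetilde\tau_i$ are given in \cite[Lemma B.1]{DL}. The proof of
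that lemma replaces $\cosh(n\log B)$ by $B^{|n|}/2$ for all $n\ne0$, which
makes an error that does not vanish as $J\to\infty$. The two constants do
differ. For $B=2$, $p=1$, $\alpha_0=3$ we have $\tau<2\sum_{n\ge1}2^{-n}=2$
(in fact $\tau\approx0.77$). The printed formulae give
$\widetilde\tau_0=4/7$, $\widetilde\tau_1=124/49$,
$\widetilde\tau_2=4916/135$, and so $\widetilde\tau\approx71.9$.

\appendix

\section{Auxiliary results}

The two lemmas below concern only the weight function $f_p$, and do not depend
on the preceding results.

\begin{lemma}\label{lem:abel}
Let $(h_l)$ be a sequence with a finite limit $h$. If $\re a>0$, then
\begin{equation}\label{eq:abel}
\lim_{t\downarrow0}\,t^{a/2}\sum_{l\ge1}h_l\,l^{a-1}e^{-tl^2}
=\frac h2\,\Gamma\Big(\frac a2\Big).
\end{equation}
Put $I(\alpha):=2^{-(2p+1-\alpha/2)}\,\Gamma(2p+1-\alpha/2)$. For
$\alpha<4p+2$,
\begin{equation}\label{eq:S}
\lim_{j\to\infty}B^{(\alpha-2)j}S_j(\alpha)=I(\alpha).
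\end{equation}
If $P>-1$ and $\re z<P+1$, then
\begin{equation}\label{eq:M}
\lim_{j\to\infty}\sum_{l\ge1}q_j(l)\,h_l\Big(\frac{B^j}l\Big)^z
=h\,\frac{I(\alpha_0+z)}{I(\alpha_0)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le1$. For $x>0$ put $l(x)=\lceil x/\sqrt t\,\rceil$ and
$y=\sqrt t\,l(x)\in[x,x+\sqrt t\,]$. The expression under the limit in
\eqref{eq:abel} equals $\int_0^\infty h_{l(x)}\,y^{a-1}e^{-y^2}dx$. The
integrand tends to $hx^{a-1}e^{-x^2}$, and its modulus is at most
$C(x^{\re a-1}+(x+1)^{\re a-1})e^{-x^2}$. Dominated convergence gives
\eqref{eq:abel}. Now apply \eqref{eq:abel} to the sequence $(2+1/l)h_l$, with
$t=2B^{-2j}$ and $a=4p+2-\alpha$. For $\re\alpha<4p+2$ we find
\[
B^{(\alpha-2)j}\sum_{l\ge1}h_l\,f_p^2\Big(\frac l{B^j}\Big)(2l+1)l^{-\alpha}
\longrightarrow h\,I(\alpha).
\]
The case $h_l=1$ is \eqref{eq:S}. Taking $\alpha=\alpha_0+z$ and dividing by
\eqref{eq:S} at $\alpha_0$ gives \eqref{eq:M}.
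\end{proof}

\begin{lemma}\label{lem:U}
For all $j\in\Z$ and $\alpha\in\mathbb{R}$ we have
$U_j(\alpha)\ge U_{j-1}(\alpha)$. On every compact interval
$V\subset(-\infty,4p+2)$, the difference $U_j-U_{j-1}$ converges uniformly to
$\log B$ as $j\to\infty$, and it is bounded uniformly in $j\in\Z$.
\end{lemma}

\begin{proof}
Write $q=q_{j-1,\alpha}$. The ratio $r(l)=q_{j,\alpha}(l)/q(l)$ is
proportional to $\exp(2(B^2-1)l^2/B^{2j})$, so it increases with $l$. Since
$\sum_lq(l)r(l)=1$,
\[
U_j(\alpha)-U_{j-1}(\alpha)
=\frac12\sum_{l,l'}q(l)q(l')\big(r(l)-r(l')\big)(\log l-\log l')\ge0 .
\]
We now use a standard fact \cite[Theorem 25.7]{Roc}: if differentiable convex
functions converge pointwise on an open interval to a finite differentiable
function, then their derivatives converge to its derivative, uniformly on
compact subsets. The functions $\log S_j(\alpha)+(\alpha-2)j\log B$ are convex
by H\"older's inequality, and they tend to $\log I(\alpha)$ by \eqref{eq:S}.
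Hence $U_j-j\log B$ converges uniformly on $V$. This gives the limit, and the
bound for $j\ge1$. For $j\le0$, we have $0\le U_j-U_{j-1}\le U_j\le U_0$.
\end{proof}

\end{document}
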